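# Minibatch training of Gaussian process networks on Gaussian single-index data: fast recovery or a trap

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process network (GNet) is trained by fitting a posterior mean on one minibatch and differentiating its squared error on another. We ask what the finite batch size $m$ does to training. For Gaussian inputs in $\mathbb R^p$ and a centered, smooth single-index response with information exponent $k\ge2$, the variance of the posterior mean outweighs the signal at a random start when $m$ is fixed and $p$ is large. Its effect depends on the sign of $\Gamma$, the covariance between the squared response and the squared index.

We analyze one neuron trained by stochastic gradient descent on fresh batches of a large fixed size, with the regularization parameter trained between a small constant and one. If $\Gamma>0$, then $n\gtrsim p\log p$ observations recover the direction with squared error $O(p\log n/n)$, for every $k$. If $\Gamma<0$, the same algorithm stays nearly orthogonal to the direction for any polynomial number of steps, and its gradient flow has a recovery threshold at $m\asymp p^{k-1}$. For any fixed width, with fixed hyperparameters and strong regularization, the same sign decides whether the gradient flow becomes correlated with the direction.

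## 1 Introduction

In most learning algorithms, the batch size sets the noise in the gradient and leaves the objective unchanged. The Gaussian process network of Gu [11] is an exception. Each training step builds a posterior mean from one batch and scores it on a second, so the objective is the risk of a predictor that has seen only $m$ observations. In [11], $m$ is at most 1,000 for all sample sizes and input dimensions, and the optimization error is left open. Does a fixed batch size change which directions a GNet can find? We show that it does, and that it can either help or harm.

Gaussian single-index models are the standard setting for such questions. The response depends on $x\in\mathbb R^p$ only through $z=w_*^Tx$. The information exponent $k$ is the degree of the first nonzero Hermite coefficient of the regression function [2, 9]. With a fixed activation, online stochastic gradient descent (SGD) needs about $p^{k-1}$ observations [2], and lower bounds for correlational queries point to $p^{k/2}$ [7]. Learning the activation together with the direction is classical [12], and has been studied in high dimensions in [3, 4, 15]. The population gradient flows in [3, 15] converge from a random start, after a time of order $p^{k-1}$. Minibatch training of Gaussian processes has been analyzed for variance parameters under the marginal likelihood [6].

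Nearly linear sample sizes are attainable for many links by transforming the response [8], changing the loss [13], or reusing observations [1, 14]. The closest result is that of Tsiolis, Mousavi-Hosseini and Erdogdu [16], who obtain a term in $y^2$ by updating two layers in turn on one observation. That term is proportional to a learning rate, and its favorable sign is assumed or obtained by randomizing the activation. We find a term in $y^2$ in the GNet objective itself. It persists in the gradient flow, and we determine its sign.

Our first contribution is an exact decomposition of the training objective, together with a sign theorem for its variance term. The sign is the same for every inverse range once the regularization parameter satisfies $\lambda\ge1$, and it reverses at some smaller $\lambda$. The value one is the upper bound on $\lambda$ in the parameter space of [11], and training drives $\lambda$ to that bound while no signal is visible.

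Our second contribution is a dichotomy for one neuron whose direction and regularization parameter are trained jointly, on fresh batches of a large fixed size and with $k\ge2$. If $\Gamma=\operatorname{Cov}(y^2,z^2)>0$, the time $p^{k-1}$ of the earlier flows falls to $O(\log p)$, and SGD recovers $w_*$ from $O(p\log p)$ observations. If $\Gamma<0$, convergence from a random start fails, and the flow needs batches of order $p^{k-1}$ to restore it. The upper bound on $\lambda$, which [11] imposes only for its theory, is necessary for the logarithmic time. A weaker dichotomy holds for the flow at any fixed width under strong regularization.

Section 2 derives the objective and the sign theorem. Section 3 treats the training dynamics, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Gaussian process networks trained on held-out minibatches

We use the normalized one-layer GNet of [11]. It has unit directions $w_j$, inverse ranges $\beta_j$, variance proportions $\tau_j$ summing to one, and kernel
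$$\bar c(x,x')=\sum_{j=1}^d\tau_j\,c_{\beta_j}\{w_j^T(x-x')\}.$$
Let $R$ and $r(x)$ be the Gram matrix and cross-kernel vector of a model-building batch of size $m$. The posterior mean and its loss on an independent validation batch are
$$\hat y(x)=\sum_{i=1}^m a_iy_i^B,\qquad a=(R+m\lambda I)^{-1}r(x),\qquad \mathcal L=\frac1m\sum_{i=1}^m\{y_i^V-\hat y(x_i^V)\}^2. \tag{1}$$
Here $m\lambda$ is the ratio of the nugget variance to the signal variance. Write $\theta=\log\lambda$. Until Section 3.3 we take $d=1$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2$ under the standard normal law, and let $h_j$ be the orthonormal Hermite polynomials. Put
$$\mu(z)=E(y\mid z),\qquad v(z)=E(y^2\mid z),\qquad \mu_j=\langle\mu,h_j\rangle,\qquad v_j=\langle v,h_j\rangle .$$

**Assumption 2.1.**

- (A1) (Design). Observations are independent, with $x\sim\mathcal N(0,I_p)$ and $p\ge2$. The law of $y$ given $x$ depends only on $z=w_*^Tx$, where $\|w_*\|=1$, and does not vary with $p$.
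- (A2) (Response). All moments of $y$ are finite, and $\sum_jj^2(\mu_j^2+v_j^2)<\infty$. The exponent $k=\min\{j\ge0:\mu_j\ne0\}$ satisfies $2\le k<\infty$.
- (A3) (Kernel). The kernel $c_\beta(u)=c_1(\beta u)$ is a half-integer Matérn correlation with $\nu\ge3/2$, and $\beta\in\mathcal B=[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.

Assumption 2.1 holds throughout. The sum in (A2) is finite if $\mu$ and $v$ have continuous, polynomially bounded second derivatives.

### 2.1 An exact decomposition of the objective

Let $\rho=w^Tw_*$, and define the operator $U_\rho$ by $U_\rho h_j=\rho^jh_j$. The weights $a_i$ depend on the projection $u_0=w^Tx$ of the validation input and the projections $u_1,\dots,u_m$ of the model-building inputs. These are independent standard normal variables for every $w$. Define a function $\Phi_m$ and a self-adjoint operator $P_m$ by
$$\Phi_m(u)=m^2E(a_1^2\mid u_1=u),$$
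$$\langle f,P_mf\rangle=2mE\{a_1f(u_0)f(u_1)\}-m(m-1)E\{a_1a_2f(u_1)f(u_2)\}.$$
Let $K$ be the integral operator of $c_\beta$ on $L^2$. Put $S=K(K+\lambda)^{-1}$ and $\Phi(u)=\|(K+\lambda)^{-1}c_\beta(\cdot-u)\|^2$.

**Lemma 2.1 (Training objective).** For every $m\ge1$, the expected loss is
$$F_m(\rho,\beta,\theta)=Ey^2-\langle U_\rho\mu,P_mU_\rho\mu\rangle+\frac1m\langle\Phi_m,U_\rho v\rangle. \tag{2}$$
It is even in $\rho$, and $\Phi_m$ is even in $u$. As $m\to\infty$, $P_m\to2S-S^2$ in operator norm and $\Phi_m\to\Phi$ in supremum norm, together with their $\theta$-derivatives. The convergence is uniform for $\beta\in\mathcal B$ and $\theta$ in a compact set.

At a random start, $\rho^2$ is of order $1/p$. The second term of (2) carries the signal and is $O(\rho^{2k})$. The third varies by about $\Gamma\chi\rho^2/(2m)$, where
$$\Gamma=E\{y^2(z^2-1)\},\qquad \chi(\beta,\lambda)=E\{\Phi(u)(u^2-1)\},\quad u\sim\mathcal N(0,1).$$

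### 2.2 The sign of the variance term

**Theorem 2.1 (Sign and sign reversal).** For every $\beta>0$:

1. $\chi(\beta,\lambda)<0$ for all $\lambda\ge1$.
2. $\int_0^\infty\chi(\beta,\lambda)\,d\lambda=0$. Hence $\chi(\beta,\lambda_\dagger)>0$ for some $\lambda_\dagger\in(0,1)$ that depends only on $c_\beta$.

The value $\Phi(u)$ measures the influence of an observation located at $u$. Under strong regularization, observations in the tails have less influence. Training can therefore lower the variance by choosing a projection that places large responses in the tails.

## 3 Theoretical studies of model training

We train $\lambda$ in an interval $[\lambda_-,\lambda_+]$ and write $\theta_\pm=\log\lambda_\pm$. Call the problem *attracting* if $\Gamma\chi(\beta,\lambda_+)<0$ for all $\beta\in\mathcal B$, and *repelling* if $\Gamma\chi(\beta,\lambda_+)>0$ for all $\beta\in\mathcal B$.

**Assumption 3.1.** The problem is attracting or repelling, $\lambda_-\in(0,\lambda_+)$ is sufficiently small, and $m\ge m_0$.

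The threshold for $\lambda_-$ depends on the law of $(z,y)$ and the kernel family, and $m_0$ also depends on $\lambda_\pm$. Neither depends on $p$. Both are chosen in Section S3.

### 3.1 Stochastic gradient descent with a fixed batch size

Draw $w_0$ uniformly from the sphere, and take any $\theta_0\in[\theta_-,\theta_+]$. At step $t$, compute the loss $\mathcal L_t$ from $2m$ fresh observations and set
$$G_t=(I-w_tw_t^T)\nabla_w\mathcal L_t,\qquad w_{t+1}=\frac{w_t-\eta G_t}{\|w_t-\eta G_t\|},\qquad \theta_{t+1}=\operatorname{clip}(\theta_t-\eta\,\partial_\theta\mathcal L_t). \tag{3}$$
Here clip is the projection onto $[\theta_-,\theta_+]$. The inverse range $\beta_t\in\mathcal B$ may be any function of the past, so it may be fixed or trained by any rule. Let $\rho_t=w_t^Tw_*$.

**Theorem 3.1 (Fast recovery).** Suppose Assumption 3.1 holds in the attracting case. Fix $m$ and $\epsilon\in(0,1)$. There are $\delta,C_1,C_2>0$, independent of $p$, such that for $0<\eta\le\delta/p$ and $T=\lceil C_1\eta^{-1}\log(1/\eta)\rceil$,
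$$P\,(1-\rho_T^2\le C_2\,\eta p)\ge1-\epsilon .$$
In particular, if $n$ exceeds a constant multiple of $p\log p$, a step size $\eta\asymp\log n/n$ uses at most $n$ observations and gives $1-\rho_T^2=O(p\log n/n)$ with probability at least $1-\epsilon$.

The exponent $k$ enters only the constants. The best activation along $w_T$ has excess risk $\sum_j(1-\rho_T^{2j})\mu_j^2\le(1-\rho_T^2)\sum_jj\mu_j^2$, which obeys a bound of the same order.

**Theorem 3.2 (Trapping).** Suppose Assumption 3.1 holds in the repelling case, and fix $m$. There is $\delta>0$ such that, for all step sizes $0<\eta\le\delta/p$ and all fixed $L>0$ and $\alpha\in(0,1/2)$,
$$P\Big(\max_{t\le p^L}|\rho_t|\le p^{-1/2+\alpha}\Big)\to1\qquad\text{as }p\to\infty .$$

No function of $w_t^Tx$ improves on the zero predictor by more than $\rho_t^{2k}\|\mu\|^2$. Refitting the activation on more data therefore cannot repair a trapped run.

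**Corollary 3.1 (The squared response decides).** Suppose $\Gamma\ne0$, and choose $\lambda_-$ and $m$ as in Assumption 3.1.

1. For $\lambda_+=1$, Theorem 3.1 applies if $\Gamma>0$ and Theorem 3.2 applies if $\Gamma<0$.
2. For a fixed $\beta$ and $\lambda_+=\lambda_\dagger$, the two cases are exchanged.

This follows from Theorem 2.1. Thus one of two upper bounds, both chosen without knowledge of the link, succeeds whenever $\Gamma\ne0$.

**Example 3.1 (Both signs occur at every exponent).** Let $y=\mu(z)+\varepsilon$ with independent centered Gaussian noise. If $\mu=h_k$, then $\Gamma=2k>0$.

For the other sign, let $b\ge0$ be a nonzero smooth function supported in $(-1,1)$, and put $\mu(z)=e^{z^2/2}b^{(k)}(z)$. Integration by parts shows that the information exponent is $k$. Since $z^2<1$ on the support, $\Gamma=E\{\mu(z)^2(z^2-1)\}<0$.

### 3.2 The critical batch size

The gradient flow corresponding to (3) is
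$$\dot\rho=-(1-\rho^2)\,\partial_\rho F_m,\qquad\dot\theta=-\partial_\theta F_m, \tag{4}$$
with $\dot\theta$ set to zero whenever it points out of $[\theta_-,\theta_+]$. We allow any measurable path $\beta(t)\in\mathcal B$, and start from a uniform direction and a fixed $\theta(0)$.

**Theorem 3.3 (Gradient flow).** Limits of probabilities below are taken as $p\to\infty$.

1. Under Assumption 3.1 in the repelling case, let $m=m(p)$. If $m/p^{k-1}\to0$, then $P\{\lim_t\rho(t)=0\}\to1$. If $m/p^{k-1}\to\infty$, then $P\{\lim_t|\rho(t)|=1\}\to1$.
2. Under Assumption 3.1 in the attracting case, fix $m$. Then $|\rho(t)|\to1$ almost surely. With probability tending to one, $|\rho|$ reaches $1/2$ in time $O(\log p)$.
3. Let $\lambda_+=\infty$, and fix any $m\ge1$ and $\lambda_->0$. For any value of $\Gamma$, there is $\kappa>0$ such that $\sup_{t\le p^\kappa}|\rho(t)|\to0$ in probability.

The flow has unlimited data and no gradient noise. By part 1, the trap is therefore a property of the objective. Parts 2 and 3 show that the upper bound on $\lambda$ changes the escape time from at least polynomial to logarithmic.

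### 3.3 Networks with several neurons

**Theorem 3.4 (Any fixed width).** Fix $d\ge2$, $m\ge1$, inverse ranges $\beta_j$, proportions $\tau_j>0$, and then a sufficiently large $\lambda$. Train only $W=(w_1,\dots,w_d)$, by spherical gradient flow on $E\mathcal L$ from independent uniform directions. There is $b>0$, independent of $p$, such that with probability tending to one as $p\to\infty$:

1. If $\Gamma>0$, then $\|W(t)^Tw_*\|$ reaches $b$ in time $O(\log p)$.
2. If $\Gamma<0$, then $\|W(t)^Tw_*\|$ decreases to zero.

## 4 Concluding remarks

The batch size and the upper bound on the regularization parameter help determine what a GNet learns. On Gaussian single-index data, they can remove the dependence of the sample-size exponent on $k$, or they can create a trap that more steps do not resolve.

The analysis uses fresh batches and plain SGD, whereas [11] uses Adam with repeated passes over the data. For several neurons we prove only weak recovery or trapping of the flow, with fixed hyperparameters. The constants are not explicit, and we report no numerical experiments. The case $\Gamma=0$, non-Gaussian designs and multilayer networks remain open.

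## Supplementary Material

### S1 Proof of Lemma 2.1

Given $u_0,\dots,u_m$, the responses are independent. By Mehler's formula they have means $U_\rho\mu(u_i)$ and second moments $U_\rho v(u_i)$. Expanding $E(y_0-\sum_ia_iy_i)^2$ and using exchangeability gives (2). The weights are unchanged when all projections change sign, which gives both evenness statements.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $c_1$, and put $\psi_u=c_1(\cdot-\beta u)$. These are unit vectors with $\langle\psi_u,\psi_{u'}\rangle_{\mathcal H}=c_\beta(u-u')$. Define
$$\Sigma=E(\psi_u\otimes\psi_u),\qquad\hat\Sigma=\frac1m\sum_{i=1}^m\psi_{u_i}\otimes\psi_{u_i}.$$
Both operators are positive and have trace one. The identity $(JJ^*+\lambda)^{-1}J=J(J^*J+\lambda)^{-1}$ gives
$$ma_i=\langle\psi_{u_0},(\hat\Sigma+\lambda)^{-1}\psi_{u_i}\rangle_{\mathcal H}.$$
Consequently, for every $m$,
$$|ma_i|\le\lambda^{-1},\qquad|\partial_\theta(ma_i)|\le\lambda^{-1},\qquad|ma_i-\lambda^{-1}c_\beta(u_0-u_i)|\le\lambda^{-2}. \tag{S1}$$
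The same identity shows that $S$ has integral kernel $S(u,u')=\langle\psi_u,(\Sigma+\lambda)^{-1}\psi_{u'}\rangle_{\mathcal H}$, and that
$$\Phi(u)=E\,S(u_0,u)^2=\langle\psi_u,\Sigma(\Sigma+\lambda)^{-2}\psi_u\rangle_{\mathcal H}. \tag{S2}$$

Given $u_0,u_1,u_2$, the expected Hilbert–Schmidt norm of $\hat\Sigma-\Sigma$ is at most $4/m+m^{-1/2}$. By the resolvent identity, for $i=1,2$, the conditional expectation of $|ma_i-S(u_0,u_i)|$ is $O(m^{-1/2})$. This bound is uniform in $u_0,u_1,u_2$, in $\beta$, and in $\theta$ on compact sets. The same holds for the $\theta$-derivatives.

Together with (S1), this gives uniform convergence of $\Phi_m$ to $\Phi$. It also gives uniform convergence of the integral kernel of $P_m$ to $2S(u,u')-E\{S(u_0,u)S(u_0,u')\}$, which is the kernel of $2S-S^2$. The $\theta$-derivatives converge in the same way. ∎

We will use that $\Sigma$ and $K$ are injective. For $\Sigma$, this holds because functions in $\mathcal H$ are continuous and the normal law has full support. For $K$, it holds because the Matérn spectral density is positive.

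### S2 Proof of Theorem 2.1

We use von Neumann's trace inequality [10]. If $A$ and $B$ are positive trace-class operators with decreasingly ordered eigenvalues, then $\operatorname{tr}(AB)\le\sum_i\ell_i(A)\ell_i(B)$.

*Part 1.* Let $g(\ell)=\ell/(\ell+\lambda)^2$, so that $g'(\ell)=(\lambda-\ell)/(\ell+\lambda)^3$. We have
$$\|\Sigma\|^2\le\operatorname{tr}\Sigma^2=E\,c_\beta(u_0-u_1)^2<1 .$$
For $\lambda\ge1$, there is therefore $\kappa>0$ such that $g(\ell)-\kappa\ell$ is nonnegative and nondecreasing on $[0,\|\Sigma\|]$.

By stationarity, for each $\xi\in\mathbb R$ there is a unitary operator $V_\xi$ with $V_\xi\psi_u=\psi_{u+\xi}$. The trace inequality gives
$$\operatorname{tr}\big[\{g(\Sigma)-\kappa\Sigma\}V_\xi\Sigma V_\xi^*\big]\le\operatorname{tr}\big[\{g(\Sigma)-\kappa\Sigma\}\Sigma\big].$$
Put $\Psi(u)=\langle\psi_u,\Sigma\psi_u\rangle_{\mathcal H}=E\,c_\beta(u-u_0)^2$. By (S2), the inequality says that $\xi\mapsto E(\Phi-\kappa\Psi)(u+\xi)$ is maximal at zero.

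For bounded $f$, the function $\xi\mapsto Ef(u+\xi)$ is smooth, with second derivative $E\{f(u)(u^2-1)\}$ at zero. Hence $\chi\le\kappa E\{\Psi(u)(u^2-1)\}$.

By Bochner's theorem, $c_\beta^2$ is the characteristic function of a probability measure $\pi$, which is not concentrated at zero. Thus $E\Psi(u+\xi)=\int e^{i\omega\xi-\omega^2}d\pi(\omega)$, and
$$\chi\le-\kappa\int\omega^2e^{-\omega^2}d\pi(\omega)<0 .$$

*Part 2.* For every $\ell>0$, $\int_0^\infty\ell(\ell+\lambda)^{-2}d\lambda=1$. Since $\Sigma$ is injective, (S2) gives $\int_0^\infty\Phi(u)\,d\lambda=\|\psi_u\|_{\mathcal H}^2=1$ for every $u$. As $\Phi\ge0$, Fubini's theorem applies and gives $\int_0^\infty\chi\,d\lambda=E(u^2-1)=0$. Part 1 then forces a positive value in $(0,1)$. ∎

### S3 Drift estimates

By evenness it suffices to consider $\rho\in[0,1]$. Put
$$f_\rho=\sum_{j\ge k}\rho^{j-k}\mu_jh_j,\qquad\tilde f_\rho=\sum_{j\ge k}j\rho^{j-k}\mu_jh_j .$$
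By (A2), both are continuous in $\rho$ with values in $L^2$. Differentiating (2) and using $\langle\Phi_m,h_1\rangle=0$ gives
$$-\partial_\rho F_m=A_m\rho^{2k-1}-\frac{B_m}{m}\rho,\qquad-\partial_\theta F_m=\frac{B'_m}{m}-A'_m\rho^{2k}, \tag{S3}$$
where
$$A_m=2\langle\tilde f_\rho,P_mf_\rho\rangle,\qquad B_m=\sum_{j\ge2}j\rho^{j-2}\langle\Phi_m,h_j\rangle v_j,$$
$$A'_m=-\langle f_\rho,(\partial_\theta P_m)f_\rho\rangle,\qquad B'_m=-\langle\partial_\theta\Phi_m,U_\rho v\rangle .$$

**Lemma S1.** Under Assumption 3.1 there are constants $0<\kappa\le C$, $\epsilon_0>0$ and $b_4\in(0,1/2)$, independent of $m$, with the following properties. The levels
$$b_1=\Big(\frac{\kappa}{2Cm}\Big)^{\frac1{2k-2}},\qquad b_2=\Big(\frac{2C}{\kappa m}\Big)^{\frac1{2k-2}},\qquad b_3=\Big(\frac{\kappa}{2Cm}\Big)^{\frac1{2k}}$$
satisfy $b_1\le b_2\le b_3/4$ and $b_3\le b_4/4$. For all $\beta\in\mathcal B$ and $\theta\in[\theta_-,\theta_+]$:

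- (i) $|\partial_\rho F_m|\le2C\rho$, and $|\partial_\rho F_m|\le2C\rho/m$ if $\rho\le b_1$.
- (ii) $-\partial_\theta F_m\ge\kappa/(2m)$ if $\rho\le b_3$.
- (iii) $-\partial_\theta F_m\le-\kappa\rho^{2k}/2$ if $\rho\ge b_4/4$.
- (iv) $-\partial_\rho F_m\ge\kappa\rho^{2k-1}/2$ if $\rho\ge b_2$ and either $\rho\le b_4$ or $\theta\le\theta_-+\epsilon_0$.
- (v) Let $\theta\ge\theta_+-\epsilon_0$. In the attracting case, $-\partial_\rho F_m\ge\kappa\rho/m$ for $\rho\le b_4$. In the repelling case, $-\partial_\rho F_m\le-\kappa\rho/(2m)$ for $\rho\le b_1$.

*Proof.* By Lemma 2.1 and (A2), the four coefficients converge uniformly to continuous limits $A,B,A',B'$ on $[0,1]\times\mathcal B\times[\theta_-,\theta_+]$. Injectivity of $K$ and $\Sigma$ gives
$$A'=2\langle f_\rho,S(I-S)^2f_\rho\rangle>0,\qquad B'=2\lambda E\{\langle\psi_u,\Sigma(\Sigma+\lambda)^{-3}\psi_u\rangle_{\mathcal H}\,U_\rho v(u)\}>0 .$$
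At $\rho=0$,
$$A=2k\mu_k^2\langle h_k,(2S-S^2)h_k\rangle>0,\qquad B=\Gamma\chi(\beta,\lambda).$$
For every $\rho$, the identity $2S-S^2=I-(I-S)^2$ gives
$$A\ge2k\mu_k^2-2\|\tilde f_1\|\,\|(I-S)f_\rho\| .$$
The last norm is continuous in $(\rho,\beta)$ and decreases to zero as $\lambda\downarrow0$. By Dini's theorem, $A>0$ for all $(\rho,\beta)$ at every sufficiently small $\lambda$. This is the condition imposed on $\lambda_-$.

By compactness, we can now choose the constants so that, for all large $m$:

- $|A_m|,|B_m|\le C$ and $\kappa\le A'_m,B'_m\le C$ everywhere.
- $A_m\ge\kappa$ if $\rho\le b_4$ or $\theta\le\theta_-+\epsilon_0$.
- If $\rho\le b_4$ and $\theta\ge\theta_+-\epsilon_0$, then $B_m\le-\kappa$ in the attracting case and $B_m\ge\kappa$ in the repelling case.

Both $b_2/b_3$ and $b_3$ tend to zero as $m\to\infty$. Choose $m_0$ so that these three properties, the stated ordering, and $C/m\le\kappa(b_4/4)^{2k}/2$ hold for $m\ge m_0$. Substitution in (S3) gives (i)–(v). ∎

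### S4 Proofs of Theorems 3.1 and 3.2

We split the updates into drift and martingale parts, as in [2]. In this section, constants may depend on $m$ but not on $p$ or $\eta$, and $\eta p\le\delta\le1$. Items (i)–(v) refer to Lemma S1.

**The recursion.** By (A3), the loss is continuously differentiable in $\theta$ and in the $2m$ projections. Its partial derivatives are bounded by $C\sum_iy_i^2$. We may therefore differentiate under the expectation, so that
$$E_t(w_*^TG_t)=(1-\rho_t^2)\,\partial_\rho F_m,$$
where $E_t$ conditions on the past. By Hölder's inequality, $w_*^TG_t$, $\partial_\theta\mathcal L_t$ and $\|G_t\|/\sqrt p$ have bounded conditional moments of every order.

Since $G_t$ is orthogonal to $w_t$, we have $\rho_{t+1}=(\rho_t-\eta w_*^TG_t)(1+\eta^2\|G_t\|^2)^{-1/2}$. Hence
$$|\rho_{t+1}-\rho_t+\eta w_*^TG_t|\le\tfrac12\eta^2\|G_t\|^2(|\rho_t|+\eta|w_*^TG_t|).$$
It follows that
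$$\rho_{t+1}=\rho_t+\eta D_t+M_{t+1}-M_t,\qquad D_t=-(1-\rho_t^2)\,\partial_\rho F_m+O\{\eta p(|\rho_t|+\eta)\}, \tag{S4}$$
$$\theta_{t+1}=\operatorname{clip}(\theta_t-\eta\,\partial_\theta F_m+N_{t+1}-N_t).$$
Here $D_t$ is determined by the past and $|D_t|\le C$. The processes $M$ and $N$ are martingales started at zero, and their increments have $q$th absolute moments at most $C_q\eta^q$.

**Noise.** For $q\ge2$, Burkholder's inequality [5] bounds the $q$th moment of the maximum of a martingale by a constant times the $(q/2)$th moment of its sum of squared increments. Thus
$$E\max_{0\le t-s\le2^j/\eta}|M_t-M_s|^q\le C_q(2^j\eta)^{q/2}.$$
Apply Markov's inequality and sum over $j\ge0$. For each fixed $s$ and each $\Lambda>0$,
$$P\big[\,|M_t-M_s|>\Lambda\sqrt\eta\,\{1+\eta(t-s)\}\text{ for some }t\ge s\,\big]\le C_q\Lambda^{-q}. \tag{S5}$$
The same bound holds for $N$.

Fix $L>0$ and $\alpha\in(0,1/2)$, and put $\zeta=\eta^{(1-\alpha)/2}$. A union bound with $q$ large shows that, with probability tending to one as $\eta\to0$,
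$$|M_t-M_s|+|N_t-N_s|\le\zeta\{1+\eta(t-s)\}\quad\text{for all }s\le\eta^{-L},\ t\ge s. \tag{S6}$$

**Motion of $\theta$.** Suppose that (S6) holds and that $-\partial_\theta F_m\ge\kappa_1>0$ at every step in $[s,t)$, where $t\le\eta^{-L}$ and $\zeta\le\min(\kappa_1/2,\epsilon_0)$. Let $s'$ be the last time in $(s,t]$ at which $\theta=\theta_+$, or let $s'=s$ if there is none. After $s'$, clipping can only increase $\theta$. Therefore $\theta_t\ge\theta_{s'}+\kappa_1\eta(t-s')/2-\zeta$, and
$$\theta_t\ge\theta_+-\epsilon_0\quad\text{once }t-s\ge\frac{2(\theta_+-\theta_-)}{\kappa_1\eta}. \tag{S7}$$
In the same way, a drift at most $-\kappa_1$ gives $\theta_t\le\theta_-+\epsilon_0$. Let $t_1=O(1/\eta)$ be the waiting time in (S7) for $\kappa_1=\kappa/(2m)$, rounded up.

**Proof of Theorem 3.1.** Choose $\epsilon_1$ and $\Lambda$ depending on $\epsilon$, and then take $\delta$ small. With probability at least $1-\epsilon/2$, (S6) holds with $L=2$ and $\alpha=1/4$, and
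$$|\rho_0|\ge\epsilon_1/\sqrt p,\qquad|M_t|\le\Lambda\sqrt\eta\,(1+\eta t)\quad\text{for all }t .$$
Call this event $\mathcal E$. By evenness we may take $\rho_0>0$.

Put $\tilde\rho_t=\rho_t-M_t$, so that $\tilde\rho_{t+1}=\tilde\rho_t+\eta D_t$. The constant $C_1$ chosen below does not depend on $\delta$. For small $\delta$ we therefore have $T\le\eta^{-2}$, and $|M_t|\le b_3/8$ for $t\le T$ on $\mathcal E$.

*Step 1: escape.* Work on $\mathcal E$, and let $t_*$ be the first time at which $\tilde\rho_t\ge b_3/2$. We show by induction that, for a constant $\kappa_2>0$,
$$\tilde\rho_t\ge\kappa_2\rho_0e^{\kappa_2\eta t}\qquad\text{for }t\le\min(t_*,T). \tag{S8}$$
Suppose this holds through some $t<\min(t_*,T)$. We have $\sqrt\eta\le\sqrt\delta\,\rho_0/\epsilon_1$, and $(1+\eta j)e^{-\kappa_2\eta j}$ is bounded. Small $\delta$ therefore gives $|M_j|+\eta\le\tilde\rho_j/2$ for $j\le t$, and so
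$$\tilde\rho_j/2\le\rho_j\le3\tilde\rho_j/2\le b_3 .$$
By (i) and (S4), $D_j\ge-C\tilde\rho_j$. For $j\ge t_1$, (ii) and (S7) give $\theta_j\ge\theta_+-\epsilon_0$. Then (v) and (S4) give $D_j\ge\kappa_3\tilde\rho_j$ for small $\delta$. Hence
$$\tilde\rho_{t+1}\ge\rho_0(1-C\eta)^{t_1}(1+\kappa_3\eta)^{(t+1-t_1)_+}.$$
The constants $C$, $\kappa_3$ and the bound on $\eta t_1$ do not depend on $\kappa_2$. A sufficiently small $\kappa_2$ therefore closes the induction. Since $\rho_0\ge\sqrt\eta$ for small $\delta$, (S8) gives $t_*=O\{\eta^{-1}\log(1/\eta)\}$ when $C_1$ is large.

*Step 2: the regularization decreases.* If $\tilde\rho_t\in[b_3/2,3b_4/4]$, then $\rho_t\in[b_2,b_4]$. By (iv), $D_t$ is then bounded below by a positive constant for small $\delta$. Each step changes $\tilde\rho_t$ by at most $C\eta$. So, within $O(1/\eta)$ steps after $t_*$, the sequence $\tilde\rho_t$ exceeds $b_4/2$ and remains above it until $T$.

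From then on $\rho_t\ge b_4/4$, so (iii) and the downward form of (S7) apply. There is consequently a deterministic $T_0=O\{\eta^{-1}\log(1/\eta)\}$, independent of $C_1$, such that on $\mathcal E$,
$$|\rho_t|\ge b_4/4\quad\text{and}\quad\theta_t\le\theta_-+\epsilon_0\qquad\text{for }T_0\le t\le T. \tag{S9}$$

*Step 3: contraction.* Let $\mathcal A_t$ be the event that the two inequalities in (S9) hold from $T_0$ through $t$. Put $\Delta_t=1-|\rho_t|$, and note that $\Delta_{t+1}\le1-\operatorname{sign}(\rho_t)\rho_{t+1}$. On $\mathcal A_t$, (iv) and (S4) give
$$E_t\Delta_{t+1}\le(1-\kappa_4\eta)\Delta_t+C\eta^2p .$$
Since $\mathcal A_{t+1}\subset\mathcal A_t$, iteration yields
$$E(\Delta_T1_{\mathcal A_T})\le e^{-\kappa_4\eta(T-T_0)}+C\eta p/\kappa_4 .$$
Choose $C_1$ so that the first term is at most $\eta$. We have $\mathcal E\subset\mathcal A_T$ and $1-\rho_T^2\le2\Delta_T$. Markov's inequality completes the proof. ∎

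**Proof of Theorem 3.2.** With probability tending to one, (S6) holds and $|\rho_0|\le p^{-(1-\alpha)/2}$. Work on this event. Note that $p^L\le\eta^{-L}$ and $\eta\le\zeta\le p^{-(1-\alpha)/2}$.

For $t\le t_1$, (i), (S4), (S6) and the discrete Gronwall inequality give $|\rho_t|\le C(|\rho_0|+\zeta)$.

Let $t_*$ be the smaller of $\lfloor p^L\rfloor$ and the first time at which $|\rho_t|>b_1$. For $t_1\le t<t_*$, (ii) and (S7) give $\theta_t\ge\theta_+-\epsilon_0$. By (v) and (S4), for small $\delta$ and a large constant $C_3$,
$$\operatorname{sign}(\rho_t)D_t\le-\kappa_5|\rho_t|+C\eta\le-\zeta\qquad\text{whenever }|\rho_t|\ge C_3\zeta .$$

Put $b=\max(|\rho_{t_1}|,C_3\zeta)$, and suppose that $\rho_t>b$ for some $t\in(t_1,t_*]$. Let $s>t_1$ be the first time of the excursion above $b$ that contains $t$. For large $p$, one step moves $\rho$ by at most $C\eta+2\zeta\le3\zeta$. Hence $\rho_s\le b+3\zeta$, and
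$$\rho_t\le\rho_s-\zeta\eta(t-s)+\zeta\{1+\eta(t-s)\}\le b+4\zeta .$$
The same argument applies to $-\rho_t$. Thus $|\rho_t|\le Cp^{-(1-\alpha)/2}$ for all $t\le t_*$. For large $p$, this is below both $b_1$ and $p^{-1/2+\alpha}$, so $t_*=\lfloor p^L\rfloor$. ∎

### S5 Proof of Theorem 3.3

Since $|\dot\rho|\le C|\rho|$, the flow preserves the sign of $\rho$. Take $\rho(0)>0$.

*Part 1.* Suppose $\rho(0)\ge b_2$. By (iv), $\rho$ is at least $b_4$ after a finite time and never falls below it again. By (iii), $\theta$ then reaches $\theta_-$ and stays there. By (iv), $\rho\to1$.

While $\rho\le b_1$, (ii) brings $\theta$ to $\theta_+$ by time $2m(\theta_+-\theta_-)/\kappa$ and keeps it there. By (i), $\rho$ grows during this time by at most the factor
$$Q=\exp\{4C(\theta_+-\theta_-)/\kappa\},$$
which does not depend on $m$. If $\rho(0)<b_1/Q$, then $\rho$ is still below $b_1$ at that time, and (v) makes it decay to zero.

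Both $b_2$ and $b_1/Q$ are constant multiples of $m^{-1/(2k-2)}$. The initial overlap multiplied by $\sqrt p$ converges in law to a standard normal variable, which proves part 1.

*Part 2.* While $\rho\le b_3$, (ii) brings $\theta$ to $\theta_+$ in bounded time, and (i) shows that $\rho$ changes by a bounded factor meanwhile. By (v), $\rho$ then grows exponentially. It therefore reaches $b_3$ in time $O\{1+\log(1/\rho(0))\}$.

Since $b_3\ge b_2$, the first argument of part 1 applies from there. It does not use the sign of $\Gamma\chi$, and it reaches $\rho\ge1/2$ in bounded time. Finally, $\rho(0)\ge1/p$ with probability tending to one.

*Part 3.* Constants may depend on $m$, $\lambda_-$ and $\lambda(0)$. By (S1), for all $\lambda\ge\lambda_-$,
$$|A_m|,|A'_m|\le C\lambda^{-1},\qquad|B_m|,|B'_m|\le C\lambda^{-2},\qquad|B'_m(\rho)-B'_m(0)|\le C\rho\lambda^{-2}.$$
Since $\|R\|\le m$,
$$B'_m(0)=-mv_0\,\partial_\theta E\|a\|^2=2m^2\lambda v_0\,E\{r^T(R+m\lambda I)^{-3}r\}\ge\frac{2\lambda v_0}{(1+\lambda)^3}E\,c_\beta(u_0-u_1)^2 .$$
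The right side is at least a positive constant times $\lambda^{-2}$. By (S3), as long as $\rho\lambda$ is below a small constant,
$$C^{-1}\lambda^{-2}\le\dot\theta\le C\lambda^{-2},\qquad|\dot\rho|\le C\rho\lambda^{-2}.$$
Integration gives $\lambda(t)^2\le\lambda(0)^2+2Ct$ and $\rho(t)\le\rho(0)\{\lambda(t)/\lambda(0)\}^{C^2}$. Hence $\rho(t)\lambda(t)\le C'\rho(0)(1+t)^{C'}$ for some $C'$.

With probability tending to one, $\rho(0)\le p^{-1/3}$. The last bound then tends to zero uniformly for $t\le p^{1/(4C')}$. The condition on $\rho\lambda$ therefore persists over this interval, and $\rho$ tends to zero uniformly on it. ∎

### S6 Proof of Theorem 3.4

Here $\rho=W^Tw_*\in\mathbb R^d$ and $e=(w_i^Tw_j)_{i<j}$. The law of the Gaussian vector $(W^Tx,z)$ is determined by $(e,\rho)$. Thus $E\mathcal L=F(e,\rho)$ for a function $F$ that does not depend on $p$. It is smooth near the origin, because the loss is square integrable and the Gaussian likelihood ratio is a smooth $L^2$-valued function there.

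Changing the sign of any $w_j$ preserves the loss. It follows that $F$ is even in $\rho$, has zero gradient at the origin, and has a diagonal Hessian there. Write $H_j$ and $H_{ij}$ for its second derivatives in $\rho_j$ and $e_{ij}$ at the origin.

The expansion leading to (2) and the bounds (S1) remain valid for vector projections $u=W^Tx$, with kernel $\bar c(u)=\sum_j\tau_jc_{\beta_j}(u_j)$. Let $u'$ be an independent copy of $u$.

Take $e=0$ with only $\rho_j$ nonzero. The signal term is $O(\rho_j^{2k})$, so by (S1),
$$H_j=\frac\Gamma mE\{\Phi_m(u)(u_j^2-1)\}=\frac{\Gamma}{m\lambda^2}\Big[E\{\bar c(u-u')^2(u_j^2-1)\}+O(\lambda^{-1})\Big].$$
As in Section S2, the last expectation equals $-\int\omega_j^2e^{-\|\omega\|^2}d\bar\pi(\omega)$, where $\bar\pi$ is the spectral measure of $\bar c^2$. It is negative because $\bar c^2$ depends on $u_j$. For large $\lambda$, every $H_j$ has the sign of $-\Gamma$.

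At $\rho=0$, we have $F=v_0\{1+m^{-1}E(ma_1)^2\}$. The expectation $E\bar c(u-u')^2$ depends on $e_{ij}$ only through the cross term of neurons $i$ and $j$. By (S1) and Mehler's formula,
$$H_{ij}=\frac{v_0}{m\lambda^2}\big\{2\tau_i\tau_j\gamma_i\gamma_j+O(\lambda^{-1})\big\},\qquad\gamma_j=E\{c_{\beta_j}(\sqrt2\,\xi)(\xi^2-1)\},\quad\xi\sim\mathcal N(0,1).$$
The remainder is bounded by placing both derivatives on the Gaussian likelihood ratio, with a constant depending on $m$. Each $\gamma_j$ is negative because the kernel strictly decreases with distance. Hence $H_{ij}>0$ for large $\lambda$.

The flow is
$$\dot w_j=-(I-w_jw_j^T)\Big(\partial_{\rho_j}F\,w_*+\sum_{i\ne j}\partial_{e_{ij}}F\,w_i\Big).$$
Take inner products, and use that $\partial_\rho F$ vanishes at $\rho=0$. This gives
$$\dot\rho_j=-H_j\rho_j+O\{\|\rho\|(\|e\|+\|\rho\|)\},\qquad\dot e_{ij}=-2H_{ij}e_{ij}+O(\|e\|^2+\|\rho\|^2).$$

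Choose $b$ small, and consider the set where $\|e\|\le b$ and $\|\rho\|\le b$. On it, $\|e\|$ decreases whenever $\|e\|=b$. Also, $\frac{d}{dt}\log\|\rho\|$ has the sign of $\Gamma$ and is bounded away from zero. With probability tending to one, the flow starts inside this set with $\|\rho\|\ge1/p$.

If $\Gamma<0$, the flow stays in the set and $\|\rho\|$ decreases to zero. If $\Gamma>0$, it reaches $\|\rho\|=b$ in time $O(\log p)$. ∎
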